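# How Many Models Must an Expert Demonstrate On? Rounds versus Demonstrations in Robust Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Robust imitation learning (IL) seeks a policy that matches an expert's worst-case value over a total variation ball of models around a simulator. Distributionally robust behavioral cloning uses demonstrations from the simulator alone, since access to every model in the ball is unrealistic. We ask what can be learned from a few of these models, selected in $K$ rounds. The answer depends on an explicit integer $k$ that grows as $\log(1/\varepsilon)$ with the accuracy $\varepsilon$. If transitions have at most $B$ outcomes and the policy class has star number $\mathfrak s$, the minimax number of demonstrations is $\Theta(\mathfrak sB^{k/K})$. For tabular problems with $S$ states it lies between $S^{1+\lfloor k/K\rfloor}$ and $S^{1+k/K}$, on explicit ranges of $\varepsilon$. Hence no form of domain randomization has polynomial sample complexity, and order $\log(1/\varepsilon)$ rounds are necessary and sufficient to obtain it. Our algorithm uses one stationary model per round, found by solving a convex–concave game.

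**Index Terms—** Imitation Learning, Robust Reinforcement Learning, Environment Design

## I. Introduction

A driving instructor who wants to prepare a student for ice must decide where to hold the lesson. Some situations arise only after several mishaps in a row, and which mishaps matter depends on how the instructor handles the earlier ones. A learner that can perturb its simulator faces the same difficulty. It can randomize the dynamics once, or it can watch the expert, redesign the dynamics and call the expert back. We determine what each additional session is worth.

**Imitation Learning:** Under fixed dynamics, behavioral cloning (BC) is well understood [2]. Its sample complexity is linear in the number of states [3], or in the logarithm of the size of the policy class [4]. Panaganti, Xu, Kalathil and Ghavamzadeh [1] formulated robust IL over a rectangular total variation ball. They observed that their objective appears to require expert data under all models in the ball, and used duality to work with nominal data instead. Later offline methods keep this restriction [5], [6], while [7] lets the learner abstain. Chae et al. [8] use demonstrations from a few fixed perturbed environments.

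Our protocol is essentially that of Kleine Buening, Villin and Dimitrakakis [9], who choose environments sequentially for reward inference. They show experimentally that this beats domain randomization [10]. We know of no earlier sample or round complexity bounds for robust IL in this protocol.

**Robust RL and Adaptive Sampling:** Robust Markov decision processes (MDPs) originate in [11], [12]. Learning them from nominal trajectories is hard, because the worst model may visit states that the nominal model almost never does [13], [14].

The closest quantitative work is by Haghtalab, Montasser and Qiao [15]. For realizable learning from $m$ distributions in $K$ rounds, with VC dimension $d$, they prove the bounds $\widetilde O((dm^{2/K}+m)/\varepsilon)$ and $\widetilde\Omega(dm^{1/K}/K)$. Their algorithm samples every distribution. An uncertainty set contains a continuum of models, and even sampling one model for each of the roughly $B^k$ paths in our hard instances is too expensive. We use the known simulator to avoid this cost.

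**Main Contributions:** **(i)** We prove lower bounds for every $K$-round learner, including a superpolynomial bound for domain randomization (Section II-B). **(ii)** We give an algorithm, Steered BC, that needs only $K$ models and matches the expert under all models and rewards simultaneously (Section II-C). **(iii)** We show that its dependence $\mathfrak sB^{k/K}$ is optimal for every $K$, and locate the accuracies at which the exponent jumps. In the tabular case our exponent is exact when $K$ divides $k$, and within less than one otherwise (Corollary 5).

## II. Robust Imitation Learning from Selected Models

### A. Problem Formulation

Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$. It has nominal model $P^o$, initial distribution $\mu$, discount $\gamma\in(0,1)$ and reward $r:\mathcal S\times\mathcal A\to[0,1]$. Write $H=1/(1-\gamma)$. Let $\Gamma_{s,a}$ be the support of $P^o_{s,a}$, and call $B=\max_{s,a}|\Gamma_{s,a}|$ the *branching*. For $\rho\in(0,1)$, the uncertainty set of [1] is
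$$\mathcal P=\{P:\ P_{s,a}\in\Delta(\Gamma_{s,a}),\ D_{\rm TV}(P_{s,a},P^o_{s,a})\le\rho\ \text{ for all } s,a\}.\tag{1}$$
Let $V^P_\pi$ and $d^\pi_P$ be the value and the normalized discounted state distribution of $\pi$ under $P$. The robust value is $V^{\rm rob}_\pi=\min_{P\in\mathcal P}V^P_\pi$.

A **$K$-round learner** knows $P^o,\mu,\gamma,\rho$ and a class $\Pi$ containing the expert $\pi_e$. It does not know $r$. In each round it lists models in $\mathcal P$, using earlier data and private randomness. For each listed model $Q$ it receives an independent demonstration $(s,a)$ with $s\sim d^{\pi_e}_Q$ and $a\sim\pi_e(\cdot|s)$. After at most $N$ demonstrations in total, it outputs a stationary policy $\hat\pi$. It is **$(\varepsilon,\delta)$-accurate** if, for every $\pi_e\in\Pi$ and every $r$,
$$\Pr\big[V^{\rm rob}_{\pi_e}-V^{\rm rob}_{\hat\pi}\le\varepsilon H\big]\ge1-\delta .$$
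The setting of [1] lists only $P^o$. Domain randomization is the case $K=1$.

The *star number* [16] of a class of deterministic policies is the largest $\mathfrak s$ for which there are states $z_1,\dots,z_{\mathfrak s}$ and policies $\pi_0,\dots,\pi_{\mathfrak s}\in\Pi$ such that $\pi_i(z_j)\ne\pi_0(z_j)$ exactly when $i=j$. Such states form a *star set*. Always $\mathfrak s\le S$.

A *steering rule* $\sigma$ assigns a distribution $\sigma_{s,a}\in\Delta(\Gamma_{s,a})$ to each pair $(s,a)$. It defines the model
$$Q^\sigma=(1-\rho)P^o+\rho\,\sigma\in\mathcal P,$$
in which each move is *steered* with probability $\rho$ and is *free* otherwise. Let $u$ be the uniform rule. Put
$$\rho_{\rm r}=\frac{\gamma\rho}{1-\gamma},\qquad \lambda=\frac{\rho_{\rm r}}{1+\rho_{\rm r}}.$$
Here $\rho_{\rm r}$ is the robustness radius of [1], where it is at most one. We do not need that restriction. An episode that ends with probability $1-\gamma$ at each step contains at least $j$ steered moves with probability $\lambda^j$. So if $\lambda^{k+1}<\varepsilon<\lambda^k$, the adversary effectively has $k$ moves.

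### B. Need for Adaptive Rounds

Both lower bounds below hold even if each demonstration is an entire trajectory. In both, the expert is an optimal robust policy.

**Theorem 1** (Tabular lower bound)**.** *Let $k,K\ge1$ and $A\ge2$. Suppose that*
$$\beta:=1-\frac1A-\frac{\varepsilon}{\gamma\lambda^k}>0,\qquad b:=\Big\lfloor\frac{S-1}{k+1}\Big\rfloor\ge\frac8{\beta^2}.$$
*There is a nominal model with at most $S$ states on which every $K$-round learner that is $(\varepsilon,1/4)$-accurate for all deterministic experts needs*
$$N>\tfrac{\beta}{8}\,b^{\,1+\lfloor k/K\rfloor}.$$

*Remark 1.* For fixed $\gamma$ and $\rho$, every domain randomization scheme therefore needs $S^{\Omega(\log(1/\varepsilon))}$ demonstrations as $S\to\infty$. This holds although the scheme knows the simulator and may use a new model for every demonstration.

**Theorem 2** (Lower bound for policy classes)**.** *Let $k\ge0$, $K\ge1$, $B\ge2$, $\mathfrak s\ge(2K+1)^2$ and $\varepsilon<\lambda^k$. There are a nominal model with branching at most $B$ and a deterministic class with star number at most $\mathfrak s$ for which every $(\varepsilon,1/4)$-accurate $K$-round learner needs*
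$$N>\frac1{2K}\Big\lfloor\frac{\mathfrak s}{(2K+1)^2}\Big\rfloor\Big\lfloor(B-1)^{k/K}\Big\rfloor .$$

*Remark 2.* The star number cannot be replaced by $\log|\Pi|$, however many rounds are allowed. Given any class and a star set, make all states absorbing. Add an initial state, at which all policies agree, that stays put with probability $1-\rho$ and otherwise moves to a uniform $z_i$. Reward agreement with the expert. For $\varepsilon<\lambda/2$, an accurate output must give the expert's action probability above $1/2$ at every $z_i$, because the adversary can steer to any of them. Under $\pi_0$, some $z_i$ is observed with probability at most $N/\mathfrak s$. Until it is observed, $\pi_0$ and $\pi_i$ produce the same data. Thus $3/4-N/\mathfrak s\le1/4$, that is, $N\ge\mathfrak s/2$.

### C. Steered Behavioral Cloning

Fix $\varepsilon\in(0,1)$ and any integer $k\ge0$ with $\kappa:=\varepsilon-\lambda^{k+1}>0$. Set
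$$\xi=\frac{\kappa}{2H},\qquad W=\sum_{j=0}^{k+1}\rho_{\rm r}^{\,j},\qquad L=\log\frac{4W}{\kappa^2}.$$

As in [18], the learner maintains a set $U$ of unknown states. For each $s\notin U$ it also stores a sub-probability vector $\underline\pi(\cdot|s)$. We call this record *valid* if, for every $s\notin U$, the vector $\underline\pi(\cdot|s)$ is at most $\pi_e(\cdot|s)$ and has mass at least $1-\xi$. We use one of two update rules.

- **(D) Deterministic class.** $U$ is the set of states at which two policies of $\Pi$ consistent with the data disagree. Elsewhere $\underline\pi$ is their common action. The output $\hat\pi$ is any consistent policy.
- **(T) Arbitrary stochastic expert.** A state leaves $U$ once it has been sampled $m=\lceil2A^2\xi^{-2}\log(4SAK/\delta)\rceil$ times. Then $\hat\pi(\cdot|s)$ is the empirical law of its first $m$ actions, and $\underline\pi(a|s)=(\hat\pi(a|s)-\xi/(2A))_+$. On $U$, the output is arbitrary.

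Under both rules $U$ shrinks, $\underline\pi(\cdot|s)$ never changes once defined, and $\hat\pi\ge\underline\pi$ outside $U$.

One could demonstrate on the model most likely to drive the expert into $U$, but this may eliminate only one route per round. We instead describe all remaining routes by a convex set and choose a rule that covers them all.

**Flows.** Form a directed multigraph on $\mathcal S\cup\{*\}$. It has an edge $(*,s')$ whenever $\mu(s')>0$. Whenever $s\notin U$, $\underline\pi(a|s)>0$ and $s'\in\Gamma_{s,a}$, it has a free edge $(s,a,0,s')$ and a steered edge $(s,a,1,s')$ from $s$ to $s'$. A rule $\sigma$ gives the weights
$$\begin{aligned}
w_\sigma(*,s')&=\mu(s'),\\
w_\sigma(s,a,0,s')&=\gamma(1-\rho)\,\underline\pi(a|s)P^o_{s,a}(s'),\\
w_\sigma(s,a,1,s')&=\gamma\rho\,\underline\pi(a|s)\sigma_{s,a}(s').
\end{aligned}$$
A *$U$-flow* is a nonnegative function $x$ on edges with outflow one at $*$ and with inflow equal to outflow at every $s\notin U$. Let $x_z$ be the outflow at a vertex $z$, and let $e^-,e^+$ be the tail and head of an edge $e$. For weights $w$, define
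$${\rm KL}(x\|w)=\sum_ex(e)\log\frac{x(e)}{x_{e^-}\,w(e)},$$
omitting terms with $x(e)=0$.

For a function $f$ of $(s,a,s')$, write $\langle x,f\rangle=\sum x(s,a,1,s')f_{s,a}(s')$, a sum over steered edges only. Let $x^1_{s,a}=\sum_{s'}x(s,a,1,s')$. The flow induces the rule $\sigma^x_{s,a}=x(s,a,1,\cdot)/x^1_{s,a}$, taken to be uniform if $x^1_{s,a}=0$. Put $D(x)={\rm KL}(x\|w_{\sigma^x})$. Then, for every $\sigma$,
$${\rm KL}(x\|w_\sigma)=D(x)+\langle x,\log(\sigma^x/\sigma)\rangle\ \ge D(x).\tag{2}$$
Thus $D(x)$ measures how unlikely the flow is when steering is chosen in its favor. The set of remaining attacks is
$$\mathcal F(U)=\{x\text{ a }U\text{-flow}:\ \langle x,1\rangle\le k,\ D(x)\le L\}.$$

**The design game.** Let $\Sigma$ be the set of rules with $\sigma\ge u/2$. When $\mathcal F(U)\neq\emptyset$, define
$$G(x,\sigma)=\langle x,\log(2\sigma/u)\rangle,\qquad v(U)=\max_{\sigma\in\Sigma}\ \min_{x\in\mathcal F(U)}G(x,\sigma).\tag{3}$$
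By Lemma 6, this is a convex–concave game on compact sets. It has $O(SAB)$ variables and involves only quantities the learner knows. It is a log-loss game of the maximum entropy type [19], [20]. Tracking an entropy over shrinking convex sets is an idea from totally corrective boosting [21].

**Algorithm 1** Steered Behavioral Cloning

1. **Input:** $\varepsilon,\delta,k,K$, a batch size $n$, and rule (D) or (T).
2. **Initialize:** $U_0=\mathcal S$.
3. For $i=1,\dots,K$: if $\mathcal F(U_{i-1})=\emptyset$, go to step 4. Otherwise compute a maximizer $\sigma_i$ in (3) for $U_{i-1}$, collect $n$ demonstrations on $Q^{\sigma_i}$, and update $U_i$ and $\underline\pi$.
4. **Output policy:** $\hat\pi$.

In the first round $G\equiv0$, so we may take $\sigma_1=u$. The next result says that a round either puts substantial mass on the states that remain unknown after it, or substantially raises the value of the game.

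**Proposition 3.** *Let $U'\subseteq U$, let $\underline\pi\le\pi_e$ outside $U'$, and suppose $\mathcal F(U')\ne\emptyset$. Then $\mathcal F(U)\neq\emptyset$ and $0\le v(U)\le v(U')\le k\log(2B)$. Every maximizer $\sigma$ in (3) for $U$ satisfies*
$$d^{\pi_e}_{Q^\sigma}(U')\ \ge\ \frac{e^{-(v(U')-v(U))}}{H\,2^ke^{L}}.$$

*Proof.* For $\sigma\in\Sigma$, the coefficients $\log(2\sigma/u)$ lie in $[0,\log(2B)]$. So $G$ is increasing in $x$ and lies in $[0,k\log(2B)]$ on feasible flows.

The function $G$ is continuous, linear in $x$ and concave in $\sigma$, on compact convex sets. The minimax theorem [22] therefore gives $x\in\mathcal F(U')$ with $G(x,\sigma')\le v(U')$ for all $\sigma'\in\Sigma$. Taking $\sigma'=(\sigma^x+u)/2$ yields
$$\langle x,\log(\sigma^x/u)\rangle\le v(U').$$
Lemma 6 gives $y\in\mathcal F(U)$ with $y\le x$. Hence $v(U)\le G(y,\sigma)\le G(x,\sigma)\le v(U')$. By (2),
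$$\begin{aligned}{\rm KL}(x\|w_\sigma)&=D(x)+\langle x,\log(\sigma^x/u)\rangle-G(x,\sigma)+\langle x,1\rangle\log2\\&\le L+v(U')-v(U)+k\log 2.\end{aligned}$$
Now apply Lemma 7 to $U'$. □

**Theorem 4** (Steered BC sub-optimality bound)**.** *Let $\delta\in(0,1)$ and*
$$R=\frac{4HW2^k}{\kappa^2}\,(2B)^{k/K}.$$
*Run Algorithm 1 with $n=\lceil2\mathfrak sR\rceil\lceil\log_2(K/\delta)\rceil$ under rule (D), or with $n=\lceil2mSR\rceil$ under rule (T). With probability at least $1-\delta$,*
$$|V^P_{\pi_e}-V^P_{\hat\pi}|\le\varepsilon H\quad\text{for all }P\in\mathcal P\text{ and all rewards }r.$$
*In particular, the algorithm is $(\varepsilon,\delta)$-accurate with $N\le Kn$.*

Let $N^\star$ be the smallest budget of an $(\varepsilon,1/4)$-accurate $K$-round learner, in the worst case over the stated family of problems.

**Corollary 5** (Rounds versus demonstrations)**.** *Fix $\gamma$ and $\rho$.*

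*(a) Fix $K$ and $\varepsilon\in(\lambda^{k+1},\lambda^k)$, and let $B\ge2$ and $\mathfrak s\ge(2K+1)^2$. Over models with branching at most $B$ and deterministic classes with star number at most $\mathfrak s$,*
$$N^\star=\Theta\big(\mathfrak s\,B^{k/K}\big).$$

*(b) Fix $K$, $A$, $k\ge1$ and $\varepsilon$ with $\lambda^{k+1}<\varepsilon<\gamma\lambda^k(1-1/A)$. Over models with $S$ states and all deterministic experts,*
$$\Omega\big(S^{1+\lfloor k/K\rfloor}\big)\le N^\star\le O\big(S^{1+k/K}\big).$$
*Stochastic experts add a factor $\log S$ to the upper bound. In either case, for each integer $c\ge1$, we have $N^\star=o(S^{c+1})$ if and only if $K>k/c$.*

*(c) Fix $A\ge2$ and let $K$ depend on $\varepsilon$. Tabular sample complexity polynomial in $S$ and $1/\varepsilon$ is attainable if and only if $K=\Omega(\log(1/\varepsilon))$.*

*Proof.* Part (a) combines Theorems 2 and 4. Part (b) combines Theorems 1 and 4 with $\mathfrak s,B\le S$.

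For sufficiency in (c), use the least $k$ with $\lambda^{k+1}\le\varepsilon/2$ in Theorem 4. Then $k=O(\log(2/\varepsilon))$, and $W2^k/\kappa^2$ is polynomial in $1/\varepsilon$. For necessity, take $\varepsilon$ small and use the largest $k$ with $\varepsilon\le\gamma\lambda^k/4$ in Theorem 1. Then $\beta\ge1/4$, and the exponent $1+\lfloor k/K\rfloor$ must stay bounded as $\varepsilon\to0$. □

*Remark 3.* Take $\gamma=0.99$, $\rho_{\rm r}=1$, $A=3$ and $\varepsilon=0.01$, so that $k=6$. With $1$, $2$, $3$ and $6$ rounds, the tabular complexity for deterministic experts is $\Theta(S^7)$, $\Theta(S^4)$, $\Theta(S^3)$ and $\Theta(S^2)$. The single model $Q^u$ attains the one-round rate, so no randomization over models improves on its order. With $K=\lceil k\log_2(2S)\rceil$ rounds, Theorem 4 gives $\widetilde O(S)$, the dependence on $S$ of ordinary IL.

## III. Analysis Details

### A. Useful Technical Results

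**Lemma 6.** *The set $\mathcal F(U)$ is convex and compact. If $U'\subseteq U$ and $x\in\mathcal F(U')$, there is $y\in\mathcal F(U)$ with $y\le x$.*

*Proof.* The steered edges at $(s,a)$ contribute
$$x^1_{s,a}\log\frac{x^1_{s,a}}{x_s\,\gamma\rho\,\underline\pi(a|s)}$$
to $D(x)$. So $D$ is a sum of terms $p\log(p/q)$, where $p$ and $q$ are linear in $x$ and $p$ is at most a constant times $q$. Such terms are convex and continuous.

The weights leaving a state sum to at most $\gamma$. By the log-sum inequality, each state $s$ contributes at least $x_s\log(1/\gamma)$ to $D$, and $*$ contributes at least zero. Hence $D\le L$ bounds the flow, which proves the first claim.

For the second claim, start a walk at $*$ that leaves each vertex $z$ along $e$ with probability $x(e)/x_z$, and stop it on entering $U$. Let $y^t(e)$ be the expected number of traversals of $e$ in the first $t$ moves. Clearly $y^1\le x$. If $y^t\le x$, then the expected number of arrivals at $s\notin U$ in these moves is at most $x_s$, and so $y^{t+1}\le x$.

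The limit $y$ is thus a $U$-flow with $y\le x$. On the edges leaving any one vertex, $y$ equals $x$ times a factor in $[0,1]$. The contribution of each vertex to $D$ is nonnegative and homogeneous of degree one. Therefore $D(y)\le D(x)$, and also $\langle y,1\rangle\le k$. □

The next lemma is the Gibbs variational inequality, written for flows.

**Lemma 7.** *If $\underline\pi\le\pi_e$ outside $U$, $x$ is a $U$-flow and $\sigma\in\Sigma$, then $d^{\pi_e}_{Q^\sigma}(U)\ge e^{-{\rm KL}(x\|w_\sigma)}/H$.*

*Proof.* Let $\tau$ be the hitting time of $U$ under $\pi_e$ and $Q^\sigma$. Put $h(s)=\mathbb E_s\gamma^\tau$ and $h(*)=\sum_s\mu(s)h(s)$. Then $d^{\pi_e}_{Q^\sigma}(U)\ge h(*)/H$.

Fix $t>0$ and let $h_t=h+t$. Since $\underline\pi\le\pi_e$ and outgoing weights sum to at most one, every vertex $z\notin U$ satisfies
$$h_t(z)\ge\sum_{e^-=z}w_\sigma(e)h_t(e^+).$$
Jensen's inequality gives
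$$x_z\log h_t(z)\ge\sum_{e^-=z}x(e)\Big[\log h_t(e^+)-\log\frac{x(e)}{x_zw_\sigma(e)}\Big].$$
Sum over $z\notin U$, including $*$. By flow conservation, the terms $\log h_t(s)$ with $s\in\mathcal S\setminus U$ cancel. Since $h_t\ge1$ on $U$, we obtain $\log h_t(*)\ge-{\rm KL}(x\|w_\sigma)$. Let $t\to0$. □

The following leave-one-out bound is due to Hanneke [17] for binary labels. We include the argument for general actions.

**Lemma 8.** *Let $U$ be the disagreement set of rule (D) after $n_0$ independent states from a distribution $d$ have been labeled by $\pi_e$. Then $\mathbb E\,d(U)\le\mathfrak s/(n_0+1)$.*

*Proof.* Draw $n_0+1$ states. If one lies in the disagreement set of the others, some policy differs from $\pi_e$ there and at no other sample. Such samples are distinct and form a star set, so there are at most $\mathfrak s$ of them. Exchangeability gives the claim. □

### B. Proof of Theorem 4

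We first show that flows account for every model in $\mathcal P$, including those not of the form $Q^\sigma$.

**Lemma 9** (Robustness certificate)**.** *Suppose the record is valid, $\hat\pi\ge\underline\pi$ outside $U$, and $\mathcal F(U)=\emptyset$. Then $|V^P_{\pi_e}-V^P_{\hat\pi}|\le\varepsilon H$ for all $P\in\mathcal P$ and all $r$.*

*Proof.* Suppose the conclusion fails for some $P$ and $r$. Let $\tilde P_{s,a}$ be $\min(P_{s,a},P^o_{s,a})$ normalized to mass one. The minimum has mass at least $1-\rho$, so
$$P=(1-\rho)\tilde P+\rho\sigma,\qquad(1-\rho)\tilde P\le P^o,\tag{4}$$
for some steering rule $\sigma$.

Generate an episode as follows. At each step draw an action, and then end with probability $1-\gamma$. If the episode continues, make a steered move using $\sigma$ with probability $\rho$, and otherwise a free move using $\tilde P$. The expected number of steps is $H$, and $V^P_\pi/H$ is the expected reward at the last step.

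Couple the episodes of $\pi_e$ and $\hat\pi$. While they agree and are at $s\notin U$, let both take action $a$ with probability $\underline\pi(a|s)$, and call this a *common draw*. The episodes coincide unless one of the following occurs:

- A draw outside $U$ fails to be common. This has probability at most $\xi H=\kappa/2$.
- There are more than $k$ steered moves. This has probability $\lambda^{k+1}$.
- The episode reaches $U$ using only common draws and at most $k$ steered moves.

The last event therefore has probability $Z\ge\kappa/2$.

Let $\nu$ be the conditional law, given this event, of the path $\omega$ from $*$ to the first state in $U$. Let $\tilde w$ be $w_\sigma$ with $\tilde P$ in place of $P^o$. On the support of $\nu$,
$$\nu(\omega)=Z^{-1}\prod_{e\in\omega}\tilde w(e).$$
The expected edge counts under $\nu$ are finite and form a $U$-flow $x$ with $\langle x,1\rangle\le k$.

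Put $\nu^x(\omega)=\prod_{e\in\omega}x(e)/x_{e^-}$. These numbers sum to at most one, since they are probabilities of distinct stopped paths of a Markov chain. By Jensen's inequality,
$${\rm KL}(x\|\tilde w)=\mathbb E_\nu\log\frac{\nu^x}{\nu}+\log\frac1Z\le\log\frac1Z.\tag{5}$$

It remains to replace $\tilde P$ by $P^o$. In the unconditioned episode, let $F$ count the free moves before the end or the $(k+1)$st steered move, whichever comes first. Weight each free move by $(1-\rho)^{-1}$. A run of free moves then has total weight $\sum_t\gamma^t=H$. Followed by the end of the episode, its weight is $H(1-\gamma)=1$. Followed by a steered move, its weight is $H\gamma\rho=\rho_{\rm r}$. Hence
$$\mathbb E(1-\rho)^{-F}=\sum_{j=0}^k\rho_{\rm r}^{\,j}+\rho_{\rm r}^{\,k+1}=W.$$
On the conditioning event, the number $F_\omega$ of free edges in $\omega$ is at most $F$. So Jensen's inequality gives $\mathbb E_\nu\log(1-\rho)^{-F_\omega}\le\log(W/Z)$. By (2), (4) and (5),
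$$D(x)\le{\rm KL}(x\|w_\sigma)\le{\rm KL}(x\|\tilde w)+\mathbb E_\nu\log(1-\rho)^{-F_\omega}\le\log\frac W{Z^2}\le L.$$
Thus $x\in\mathcal F(U)$, a contradiction. □

*Proof of Theorem 4.* Write $d_i=d^{\pi_e}_{Q^{\sigma_i}}$. We claim that, with probability at least $1-\delta$, the record is valid and
$$d_i(U_i)<1/R\quad\text{in every executed round}.\tag{6}$$

Under (D), the record is always valid. Condition on the earlier rounds and split round $i$ into $\lceil\log_2(K/\delta)\rceil$ blocks of size $\lceil2\mathfrak sR\rceil$. By Lemma 8 and Markov's inequality, each block independently has a disagreement set of mass below $1/R$ with probability at least $1/2$. The set $U_i$ lies in all these sets. So round $i$ violates (6) with probability at most $\delta/K$.

Under (T), draw the sequence of expert actions at each state in advance. By Hoeffding's inequality, all empirical frequencies among the first $m$ draws are within $\xi/(2A)$ of their means, except with probability $\delta/2$. This gives validity. A state with $d_i(s)\ge1/(SR)$ has expected count at least $2m$ in round $i$. By the Chernoff bound, it remains in $U_i$ with probability at most $e^{-m/4}\le\delta/(2SK)$. A union bound proves the claim.

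Work on this event. If the algorithm stops early, or if $\mathcal F(U_K)=\emptyset$, Lemma 9 applies. Otherwise, Proposition 3 gives
$$0\le v(U_0)\le\dots\le v(U_K)\le k\log(2B).$$
Some round $i$ then has $v(U_i)-v(U_{i-1})\le(k/K)\log(2B)$. For that round, Proposition 3 gives $d_i(U_i)\ge1/R$, contradicting (6).

The bound on robust values follows by taking $P$ to be a worst model for $\hat\pi$. □

### C. Proof of Theorem 1

In both lower bounds we take $r(s,a)=\mathbb 1\{a=\pi_e(s)\}$. The expert then earns $H$ under every model and is optimal. We draw the expert at random and bound the average failure probability. This allows us to fix the learner's private randomness. On inconsistent data, we let the learner behave arbitrarily within its budget.

*The instance.* Layer $0$ is a single initial state. Layer $j\in\{1,\dots,k\}$ has states $(j,1),\dots,(j,b)$. There are also $b$ absorbing leaves. Outside the leaves, action $0$ is a deterministic self-loop. In a layer $j<k$, every other action stays put with probability $1-\rho$ and otherwise moves to a uniform state of layer $j+1$. In layer $k$, every other action moves to a uniform leaf.

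Draw $\theta\in[b]^k$ uniformly. The expert plays $1$ at the initial state and at each $(j,\theta_j)$, and plays $0$ at the other layer states. Its actions at the leaves are independent and uniform.

*The robust gap.* Let $\bar\ell$ be the mean over leaves $z$ of $1-\hat\pi(\pi_e(z)|z)$. Consider the model in $\mathcal P$ that sends the forward mass $\rho$ of each layer $j<k$ to $(j+1,\theta_{j+1})$. Let $\ell_j$ be the normalized loss $1-V_{\hat\pi}/H$ under this model at the $j$th state of the path.

Action $0$ at that state has normalized loss $1-\gamma+\gamma\ell_j$, which exceeds $\ell_j$ unless $\ell_j=1$. So either $\ell_j=1$, or some nonzero action has loss at most $\ell_j$. For $j<k$, the latter gives
$$\ell_j\ge\gamma\big((1-\rho)\ell_j+\rho\ell_{j+1}\big).$$
In both cases $\ell_j\ge\lambda\ell_{j+1}$. Likewise $\ell_k\ge\gamma\bar\ell$. Hence
$$V^{\rm rob}_{\pi_e}-V^{\rm rob}_{\hat\pi}\ge H\gamma\lambda^k\bar\ell.\tag{7}$$

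*Reduction to guesses.* For any $Q\in\mathcal P$, the learner can simulate the policy that always plays $1$. The run determines a string $\phi\in[b]^k$ and a leaf $z$, padded arbitrarily if the run gets stuck. The expert's state sequence has the law of this run, frozen at the first layer with $\phi_j\ne\theta_j$. Here we use that (1) does not allow the self-loops of action $0$ to be perturbed.

It therefore suffices to treat a deterministic learner that makes $N$ guesses $(\phi,z)$ in $K$ rounds. Each answer gives the length of the common prefix of $\phi$ and $\theta$, and also gives $\pi_e(z)$ if $\phi=\theta$.

*Counting.* Let $c=\lfloor k/K\rfloor$ and suppose $N\le\beta b^{c+1}/8$. Note that $ic<k$ for $i<K$. In a modified run, cap the reported prefix length at $ic$ in each round $i<K$, and reveal no leaf action in these rounds. Answer round $K$ truthfully.

In this run, the guesses of round $i$ depend only on the first $(i-1)c$ digits of $\theta$. An answer in round $i<K$ is false only if the guess matches $ic+1$ digits, which has conditional probability at most $b^{-c-1}$. So the true and modified runs differ with probability at most $1/8$.

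The expected number of guesses with $\phi=\theta$ in the last modified round is at most
$$Nb^{-(k-(K-1)c)}\le Nb^{-c}\le\beta b/8.$$
With probability at least $3/4$, fewer than $\beta b/2$ leaf actions are revealed. Given such a transcript, the other leaf actions are independent and uniform. So $\bar\ell$ has conditional mean at least $1-1/A-\beta/2$ and variance at most $1/(4b)$. By Chebyshev's inequality, $\bar\ell>1-1/A-\beta$ except with probability $1/(b\beta^2)\le1/8$.

In the true run, therefore, $\bar\ell>\varepsilon/(\gamma\lambda^k)$ with probability at least $1/2$. By (7), the learner is not $(\varepsilon,1/4)$-accurate. □

### D. Proof of Theorem 2

As in the lower bound of [15], we use nested levels that few samples cannot tell apart. We realize them by piecewise polynomials in order to keep the star number small. Put
$$g=2K+1,\qquad p=\lfloor\mathfrak s/g^2\rfloor,\qquad M=\lfloor(B-1)^{k/K}\rfloor .$$

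*The instance.* In the complete $(B-1)$-ary tree of depth $k$, keep the paths to $M^K$ leaves, and label these leaves by $[M]^K$. Take $C$ copies of the tree, with $\mu$ uniform on the roots. Under every action, an internal node stays put with probability $1-\rho$ and otherwise moves to a uniform child. Leaves are absorbing. The branching is at most $B$.

Order the leaf set $\mathcal Z=[M]^K\times[C]$ lexicographically, and identify it with a subset of a finite field $\mathbb F_q$. The action space is $\mathbb F_q$. We will take $C$, and then $q$, large.

*The class.* A policy in $\Pi$ plays $0$ at internal nodes. It partitions $\mathcal Z$ into $g$ intervals, possibly empty, and on each it plays the value of a polynomial of degree below $p$. We require its $g$ polynomials to take pairwise different values at every point of $\mathcal Z$.

We claim that the star number is at most $g^2p\le\mathfrak s$. A star set consists of leaves. Suppose an interval of its center $\pi_0$, with polynomial $f$, contains at least $g(p-1)+3$ star points. Choose one of them, $z$, that is neither the first nor the last.

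The policy associated with $z$ agrees with $f$ at the remaining star points of this interval. One of its own intervals, $I$, contains at least $p$ of these points, so its polynomial on $I$ is $f$. Its other polynomials never equal $f$ on $\mathcal Z$, so all the remaining points lie in $I$. Then $z\in I$ and the policy plays $f(z)$, a contradiction. Each interval of $\pi_0$ thus contains at most $g(p-1)+2\le gp$ star points, which proves the claim.

*The expert.* Draw $\theta\in[M]^K$ uniformly. Let $\mathcal Z_j$ be the set of leaves whose label begins with $\theta_1,\dots,\theta_j$, and let $\mathcal Z_0=\mathcal Z$. These sets are nested intervals. Each difference $\mathcal Z_{j-1}\setminus\mathcal Z_j$ consists of two intervals, on which the expert uses polynomials $f_j^-$ and $f_j^+$. On $\mathcal Z_K$ it uses $f_*$. Draw these $g$ polynomials independently and uniformly. The expert lies in $\Pi$ except with probability at most $g^2|\mathcal Z|/q$.

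Let $\alpha$ be the mean of $\hat\pi(\pi_e(z)|z)$ over the $C$ leaves of $\mathcal Z_K$. Redirecting the forward mass toward $\theta$ in every copy gives a model in $\mathcal P$. Hence
$$V^{\rm rob}_{\pi_e}-V^{\rm rob}_{\hat\pi}\ge H\lambda^k(1-\alpha).\tag{8}$$

*Information per round.* A trajectory reaches at most one leaf, and its law until then does not depend on the expert. So it suffices to treat a deterministic learner that queries $N$ leaves in $K$ rounds. Let $T_j$ be the set queried in the first $j$ rounds. Let $\mathcal H_j$ consist of the transcript of these rounds, the digits $\theta_1,\dots,\theta_j$ and the polynomials $f_1^\pm,\dots,f_j^\pm$. The event
$$E_j=\{|T_j\cap\mathcal Z_j|<p\}$$
is determined by $\mathcal H_j$, and $E_0$ always holds.

On $E_j$, the remaining digits of $\theta$ are uniform given $\mathcal H_j$. Indeed, a specified history occurs exactly when the revealed digits and polynomials take their specified values and the expert gives the recorded answers on $T_j\cap\mathcal Z_j$. A uniform polynomial of degree below $p$ has independent uniform values at any $p$ distinct points. So these answers have probability $q^{-|T_j\cap\mathcal Z_j|}$, whatever the remaining digits are.

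The set $T_{j+1}$ is determined by $\mathcal H_j$. On $E_j$, it follows that
$$\mathbb E\big[\,|T_{j+1}\cap\mathcal Z_{j+1}|\ \big|\ \mathcal H_j\big]\le N/M.$$
Markov's inequality gives $\Pr(E_j\setminus E_{j+1})\le N/(Mp)$. If $N\le Mp/(2K)$, then $\Pr(E_K)\ge1/2$.

On $E_K$, each unqueried value of $f_*$ is conditionally uniform, so $\mathbb E[\alpha\mid\mathcal H_K]\le p/C+1/q$. Choose $C$ and then $q$ large enough. By Markov's inequality, with probability above $1/4$ we have both $\pi_e\in\Pi$ and $\alpha<1-\varepsilon/\lambda^k$. By (8), the learner is not $(\varepsilon,1/4)$-accurate. □

## IV. Conclusion

Robust imitation over a total variation ball does not require access to all of its models. With $K$ models chosen in sequence, the cost $B^k$ of domain randomization falls to its $K$th root, and no $K$-round learner does better in the worst case. Order $\log(1/\varepsilon)$ rounds are necessary and sufficient for polynomial sample complexity in tabular problems.

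We have not determined the fractional part of the tabular exponent when $K$ does not divide $k$, or its exact value for $\varepsilon$ between the ranges in Corollary 5(b). We have also not optimized the prefactors in $\varepsilon$, $H$, $A$ and $K$. The algorithm assumes a known simulator and a realizable expert. Removing these assumptions and treating other divergences remain open.
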